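# Nonparametric deconvolution from normal replicates with different unknown variance functions

Claude

*Autonomous unpublished manuscript*

A latent variable $X$ with compact support is measured $J\ge 2$ times. Given $X$, the errors are independent, centred and normal, with variances that are unknown functions of $X$. A recent moment method recovers the density of $X$ when two measurements share one variance function. We ask what happens when each measurement has its own. The moment equations are then underdetermined. We prove that the density, and the variance functions on its support, are nevertheless identified if these functions are Hölder continuous with exponents whose sum exceeds 1. In particular, two measurements with Lipschitz variance functions suffice. The number 1 cannot be lowered: for any exponents with a smaller sum, we construct variance functions under which two different bounded, not necessarily smooth, densities give the same distribution of the data. Above the threshold, and for densities in a Sobolev class, a minimum distance estimator converges like a negative power of $\log n$; we do not determine the best power. With uniform errors, identification fails for every $J$, even for infinitely differentiable densities and variance functions.

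*MSC2020 subject classifications:* Primary 62G07; secondary 62E10

*Keywords:* Deconvolution; heteroscedastic errors; identifiability; normal mixtures; space-filling curves

## 1. Introduction

Replicated measurements are a standard tool for recovering the density $f_X$ of a variable that cannot be observed exactly. The data have the form

$$W_{i,j}=X_i+\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,J. \tag{1.1}$$

If the errors are independent of the $X_i$'s and have a known distribution, $f_X$ can be estimated by Fourier deconvolution [2,15]. Replicates allow that distribution to be unknown [3], and even to change from one replicate to the next [5,9].

Often the size of the errors depends on $X_i$, which leads to the model $\varepsilon_{i,j}=\sigma(X_i)U_{i,j}$ with $\sigma$ unknown. Bayesian methods for it were developed in [13,14]. Delaigle, Meister and Zhang [4] showed that, when the $U_{i,j}$'s have a known symmetric density, the moments of $X$ solve invertible linear equations in the moments of two replicates. They deduced an estimator of a compactly supported $f_X$ that is rate optimal for normal errors.

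Their equations are invertible because the same $\sigma$ acts on both replicates. This is a real restriction. In the NHANES survey that they analyse, the first dietary recall is collected in person and the second by telephone. It is therefore natural to ask whether $f_X$ can still be recovered when

$$\varepsilon_{i,j}=\sigma_j(X_i)U_{i,j}$$

and nothing is known about the relation between $\sigma_1,\dots,\sigma_J$.

For normal errors and compactly supported $f_X$, we show that the answer depends on whether the curve $x\mapsto(\sigma_1^2(x),\dots,\sigma_J^2(x))$ can fill a set of positive volume. Suppose that $J\ge2$ and that $\sigma_j^2$ is Hölder continuous with exponent $\gamma_j$.

- If $\gamma_1+\dots+\gamma_J>1$, the data identify $f_X$, and every $\sigma_j$ on its support.
- If $\gamma_1+\dots+\gamma_J<1$, they need not identify $f_X$ among bounded densities, even when the $\sigma_j$'s are known.

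In the first case we also construct an estimator with a logarithmic rate for Sobolev densities.

Apart from [4], the closest work concerns normal mixtures and nonclassical errors. Bruni and Koch [1] studied uniqueness for continuous normal mixtures, including multivariate ones, with smooth unknown mean and variance functions. We do not rely on their results. We need no differentiability, and an example in Section 2 shows that smoothness and compactness alone do not give uniqueness. Ho [6] treats normal replicates with one unknown variance per individual. Hu and Schennach [8] allow general dependence between the errors and $X$, but require three measurements and assume that certain integral operators are injective. For normal errors we prove the injectivity that is needed with two measurements, and show where it breaks down.

Section 2 describes the model and explains why the moment method fails. Section 3 defines the estimator, and Section 4 states the main results. Section 5 discusses regression and non-normal errors. The proofs of the main results are in the appendix.

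## 2. Model and challenges

We observe

$$W_{i,j}=X_i+\sigma_j(X_i)U_{i,j},\qquad U_{i,j}\sim N(0,1),\qquad i=1,\dots,n,\quad j=1,\dots,J, \tag{2.1}$$

where all the $X_i$'s and $U_{i,j}$'s are independent. The $X_i$'s have an unknown density $f_X$ supported in $[-1,1]$, and $\sigma=(\sigma_1,\dots,\sigma_J)$ is a vector of unknown bounded non-negative functions. We write $X$ and $W=(W_1,\dots,W_J)$ for a generic individual. For a vector, $|t|$ is the maximum norm. For a multi-index, $|\alpha|=\sum_j\alpha_j$.

Let $\mu$ be the distribution of $(X,V)$, where $V=\sigma^2(X)=(\sigma_1^2(X),\dots,\sigma_J^2(X))$. For a compactly supported finite signed measure $\nu$ on $\mathbb R\times\mathbb R^J$, define the entire functions

$$\Phi_\nu(z,\lambda)=\int e^{zx+\lambda\cdot v}\,\nu(dx,dv),\qquad \mathcal M_\nu(t)=\Phi_\nu\{z(t),\lambda(t)\}, \tag{2.2}$$

where $z(t)=t_1+\dots+t_J$ and $\lambda(t)=(t_1^2,\dots,t_J^2)/2$. Conditioning on $X$ gives $\mathbb E e^{t\cdot W}=\mathcal M_\mu(t)$. Thus the distribution of $W$ reveals $\Phi_\mu$ only on a hypersurface. This hypersurface is the zero set of the polynomial $P$ defined by

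$$P\{z,\lambda(t)\}=\prod_{\zeta\in\{-1,1\}^J}(z-\zeta\cdot t). \tag{2.3}$$

The product is even in each $t_j$, so $P$ is indeed a polynomial in $(z,\lambda)$. It is monic in $z$, of degree $D=2^J$. For $J=2$,

$$P(z,\lambda)=z^4-4z^2(\lambda_1+\lambda_2)+4(\lambda_1-\lambda_2)^2.$$

The moments of $(X,V)$ are, up to factorials, the Taylor coefficients of $\Phi_\mu$. For $J=2$, adding a constant multiple of $P$ to $\Phi_\mu$ changes the coefficient that represents $\mathbb E(X^4)$, but changes no moment of $W$. Hence the analogue of the linear system in [4] already fails to determine $\mathbb E(X^4)$.

More generally, if $\psi$ is smooth and compactly supported, the signed measure $\nu$ with density $P(-\partial_x,-\partial_v)\psi$ satisfies $\mathcal M_\nu=0$. Any proof of identification must therefore use the fact that $\mu$ is carried by a curve.

That fact is not enough by itself, even for a smooth curve. Let $B$ be a Brownian motion started at a point $X$ that is uniform on $[-1/2,1/2]$. Then $B_1$ follows (2.1) with $J=1$ and $\sigma\equiv1$. Put $\tilde\sigma^2(x)=(1+x^2)/2$, and let $\tau$ be the first time $s$ at which $1-s=\tilde\sigma^2(B_s)$. We have $0<\tau\le1/2$ and $\tilde X=B_\tau\in[-1,1]$. By the strong Markov property,

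$$B_1=\tilde X+\tilde\sigma(\tilde X)\tilde U,$$

with $\tilde U$ standard normal and independent of $\tilde X$. Yet $\mathbb E\tilde X^2=\mathbb EX^2+\mathbb E\tau>\mathbb EX^2$. So the second measurement is essential too.

## 3. Methodology for estimating $f_X$ and $\sigma$

Since the moments of $X$ cannot be solved for one at a time, we fit $f_X$ and $\sigma$ jointly. As in [4], for an integer $m\ge1$, let $\mathcal F(c,m)$ be the class of densities on $[-1,1]$ that have $m$ continuous derivatives on $(-1,1)$ and satisfy $\int_{-1}^1(f^{(m)})^2\le c$.

For $\gamma\in(0,1]^J$ and $d>0$, let $\mathcal H(\gamma,d)$ be the class of all $\sigma$ such that

$$0\le\sigma_j\le d,\qquad |\sigma_j^2(x)-\sigma_j^2(y)|\le d^2|x-y|^{\gamma_j},\qquad x,y\in[-1,1],\quad j=1,\dots,J.$$

We put $\gamma_+=\gamma_1+\dots+\gamma_J$.

Write $\mathcal M_{f,\sigma}$ for the moment generating function of $W$ under $(f,\sigma)$, and let

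$$\hat{\mathcal M}(t)=\frac1n\sum_{i=1}^n\exp\Big(\sum_{j=1}^Jt_jW_{i,j}\Big),\qquad \|F\|_T=\sup_{t\in\mathbb C^J,\ |t|\le T}|F(t)|.$$

Our estimator is a pair $(\hat f_X,\hat\sigma)\in\Theta=\mathcal F(c,m)\times\mathcal H(\gamma,d)$ such that

$$\|\hat{\mathcal M}-\mathcal M_{\hat f_X,\hat\sigma}\|_T\le\inf_{(f,\sigma)\in\Theta}\|\hat{\mathcal M}-\mathcal M_{f,\sigma}\|_T+1/n. \tag{3.1}$$

To make it measurable, we take the first such pair in a fixed sequence that is dense in $\Theta$, for the $L_1$ distance on $f$ and the uniform distance on $\sigma$.

The smoothness of $\sigma$ enters mainly through the size of its range $\Gamma_\sigma=\{\sigma^2(x):x\in[-1,1]\}$. For $\Gamma\subset\mathbb R^J$, let $\Gamma^r$ be its closed $r$-neighbourhood, and let Leb denote Lebesgue measure. Cut $[-1,1]$ into $\lceil2/r\rceil$ intervals of length at most $r\le1$. If $\sigma\in\mathcal H(\gamma,d)$, the image of each interval lies in a box with sides $d^2r^{\gamma_j}$. Therefore

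$$\operatorname{Leb}(\Gamma_\sigma^r)\le3(d^2+2)^J\,r^{\gamma_+-1}. \tag{3.2}$$

To see why this matters, suppose that two candidates fit exactly, and let $\nu$ be the difference of their distributions of $(X,V)$. Then $P$ divides $\Phi_\nu$. When $J\ge2$, the division gains enough decay for the quotient to be, for fixed $z$, the transform of a square integrable function of $v$. Since the roots of $P$ grow only like $|\lambda|^{1/2}$, the division does not enlarge the support in $v$. This function is thus supported on the two ranges, and it vanishes if they have volume zero. The next section gives a quantitative version of the argument.

## 4. Theoretical properties

We start with a stability bound for arbitrary signed measures.

**Lemma 1.** *Let $J\ge2$ and $d>0$. There are constants $C$ and $T_0$, depending only on $J$ and $d$, with the following property. Let $\Gamma\subseteq[0,d^2]^J$ be non-empty and compact, and let $\nu$ be a signed measure on $[-1,1]\times\Gamma$ with total variation at most 2. If $T\ge T_0$ and $\|\mathcal M_\nu\|_T\le e^{-T}$, then, with $r=T^{-1/2}$,*

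$$|\Phi_\nu(i\xi,i\eta)|\le C(1+|\xi|+|\eta|)^{2D}\operatorname{Leb}(\Gamma^r)^{1/2}\qquad\text{for all }\xi\in\mathbb R,\ \eta\in\mathbb R^J.$$

Letting $T\to\infty$ gives identification.

**Theorem 1.** *Let $J\ge2$.*

*(a). Let $\Gamma\subset[0,\infty)^J$ be compact with $\operatorname{Leb}(\Gamma)=0$. If $\nu$ is a finite signed measure on $[-1,1]\times\Gamma$ and $\mathcal M_\nu(t)=0$ for all $t\in\mathbb R^J$, then $\nu=0$.*

*(b). Let $\gamma_+>1$ and $\sigma,\tilde\sigma\in\mathcal H(\gamma,d)$, and let $f_X$ and $\tilde f_X$ be any densities on $[-1,1]$. If $(f_X,\sigma)$ and $(\tilde f_X,\tilde\sigma)$ give the same distribution of $W$ in model (2.1), then $f_X=\tilde f_X$ almost everywhere and $\sigma=\tilde\sigma$ on the support of $X$.*

The normal model of [4] is the case of part (a) in which $\Gamma$ lies in the diagonal of $\mathbb R^2$. So for identification, the variances need not be equal, and the relation between them need not be known. It is enough that some relation confines them to a compact null set.

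The next theorem shows that the threshold in part (b) is sharp.

**Theorem 2.** *Let $J\ge2$, $d>0$ and $\gamma_+<1$. There exist $\sigma\in\mathcal H(\gamma,d)$, with all $\sigma_j\ge d/2$, and a measurable function $h:[-1,1]\to[-1,1]$, not almost everywhere zero and with $\int h=0$, such that the following holds. If $f_X\ge\epsilon>0$ on $[-1,1]$, then $(f_X,\sigma)$ and $(f_X+\epsilon h,\sigma)$ give the same distribution of $W$ in model (2.1).*

Both pairs have the same $\sigma$, so knowing the variance functions would not help. When all the exponents are equal, the critical Hölder exponent for $J$ replicates is $1/J$.

Above the threshold, Lemma 1 also gives a rate of convergence.

**Theorem 3.** *Let $J\ge2$, $m\ge1$ and $\gamma_+>1$. Compute the estimator (3.1) with $T=(c_0\log n)^{1/2}$, where $0<c_0<1/(8Jd^2)$. There is a constant $\beta>0$, depending only on $J$ and $\gamma$, such that as $n\to\infty$,*

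$$\sup_{(f_X,\sigma)\in\Theta}\mathbb E\Big\{\int_{-1}^1(\hat f_X-f_X)^2+\sum_{j=1}^J\int_{-1}^1(\hat\sigma_j^2-\sigma_j^2)^2f_X\Big\}=O\{(\log n)^{-\beta}\}.$$

**Remark 1.** A logarithmic rate is unavoidable. The class $\Theta$ contains the homoscedastic normal model, in which the averages of the replicates are sufficient. There, no estimator has maximal mean integrated squared error over $\mathcal F(c,m)$ of smaller order than $(\log n/\log\log n)^{-2m}$; see Appendix A.3 of [4], which builds on [12]. The exponent $\beta$ from our proof is much smaller than $2m$, and we do not claim that it is optimal.

**Remark 2.** Theorem 1(a) also applies without a Hölder condition. Suppose that $\sigma_1^2$ is continuous and of bounded variation, that $\sigma_2^2$ is continuous, and that the other variance functions are bounded. The boxes used for (3.2) then have total volume at most a constant times the largest oscillation of $\sigma_2^2$ on an interval of length $r$. This tends to zero, so the closure of $\Gamma_\sigma$ is a null set.

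**Remark 3.** Our results do not cover the boundary case $\gamma_+=1$. Also, the function $h$ in Theorem 2 is bounded but is not claimed to be smooth. We do not know whether restricting both densities to $\mathcal F(c,m)$ restores identification when $\gamma_+<1$.

## 5. Other extensions

### 5.1. Errors-in-variables regression

Suppose that we also observe a response $Y$ with $\mathbb EY^2<\infty$, and that $(X,Y)$ is independent of the $U_j$'s. With $g(x)=\mathbb E(Y\mid X=x)$, we have $\mathbb E(Ye^{t\cdot W})=\mathcal M_\nu(t)$ for $\nu(dx,dv)=g(x)\mu(dx,dv)$. Theorem 1(a) holds for signed measures. Hence, under the conditions of Theorem 1(b), the function $g$ is identified $f_X$-almost everywhere.

### 5.2. Non-normal errors

The method of [4] covers uniform errors as well as normal ones. With different variance functions, the two cases behave differently.

**Proposition 1.** *Let the $U_{i,j}$'s in (2.1) be uniform on $[-1,1]$. For every $J$, there are positive, infinitely differentiable $\sigma_1,\dots,\sigma_J$ under which two different infinitely differentiable densities on $[-1,1]$ give the same distribution of $W$.*

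**Proof.** We use a switching construction familiar from tomography; see [11]. List the elements of $\{-1,1\}^J$ as $\zeta^1,\dots,\zeta^D$. For a small $b>0$ and $A\subseteq\{1,\dots,D\}$, put

$$x_A=b\sum_{k\in A}2^k,\qquad s_A=(1,\dots,1)-b\sum_{k\in A}2^k\zeta^k.$$

The $x_A$'s are at least $2b$ apart. We can therefore choose a smooth positive $\sigma$ equal to $s_A$ on $[x_A-b/2,x_A+b/2]$ for every $A$. Let $\theta$ be a smooth density supported in $[-b/2,b/2]$, and let

$$h(x)=\sum_A(-1)^{|A|}\theta(x-x_A)\prod_js_{A,j}.$$

The quantity $\exp\{\sum_jt_j(x_A+\zeta^k_js_{A,j})\}$ is unchanged when $k$ is added to or removed from $A$, so its alternating sum over $A$ is zero. Expanding the hyperbolic sines into exponentials, we get

$$\int h(x)e^{z(t)x}\prod_{j=1}^J\frac{\sinh\{t_j\sigma_j(x)\}}{t_j\sigma_j(x)}\,dx=0.$$

This holds when all $t_j\ne0$, and by continuity for all $t$. In particular, $\int h=0$. For small $\epsilon>0$, the densities $1/2$ and $1/2+\epsilon h$ thus give the same moment generating function of $W$. □

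## Appendix A: Technical arguments

The proofs adapt classical ideas from the theory of partial differential equations. Inequality (A.3) is a form of Malgrange's division lemma, and the last step in the proof of Lemma 1 is a Fourier version of Holmgren's uniqueness argument; see [7] for both. Lemma 2 is related to the power series in Gevrey functions used to control the heat equation [10]. Throughout, $C$ denotes a constant that may change from line to line.

### A.1. Three elementary tools

*Division by $P$.* Give $z$ weight 1 and each $\lambda_j$ weight 2, so that $P$ is homogeneous of weight $D$. Euclidean division in $z$ gives $z^k=Pa_k+b_k$, where $b_k$ has degree less than $D$ in $z$. The polynomials $a_k$ and $b_k$ are homogeneous of weights $k-D$ and $k$.

If $e_k(\lambda)$ is the coefficient of $z^{D-1}$ in $b_k$, then

$$a_{k+1}=za_k+e_k,\qquad b_{k+1}=zb_k-e_kP.$$

Hence the absolute values of the coefficients of $a_k$ and $b_k$ sum to at most $C^k$. Multiplying by $x^k/k!$ and summing, we obtain, for $|x|\le1$,

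$$e^{zx}=P(z,\lambda)R(x,z,\lambda)+\sum_{k<D}\sum_\alpha b_{k,\alpha}\frac{x^{k+2|\alpha|}}{(k+2|\alpha|)!}z^k\lambda^\alpha,\qquad |b_{k,\alpha}|\le C^{|\alpha|+1}. \tag{A.1}$$

Here $R=\sum_kx^ka_k/k!$ is a power series in $(z,\lambda)$, and the absolute values of its terms sum to at most

$$\exp\{C(1+|z|+|\lambda|^{1/2})\}. \tag{A.2}$$

*An inequality for quotients.* If $F$ is entire on $\mathbb C$ and $w_1,\dots,w_N\in\mathbb C$, then

$$|F(0)|\prod_k\max(1,|w_k|)\le\max_{|w|=1}\Big|F(w)\prod_k(w-w_k)\Big|. \tag{A.3}$$

Indeed, on the unit circle the mean of $\log|F|$ is at least $\log|F(0)|$, and the mean of $\log|w-w_k|$ is $\log\max(1,|w_k|)$.

*A very smooth density.* Let the $Z_k$'s be independent and uniform on $[-1,1]$, and choose $c_1$ so that $c_1\sum_{k\ge1}k^{-5/4}=1/2$. Let $\phi$ be the joint density of $J$ independent copies of $c_1\sum_kk^{-5/4}Z_k$. It is supported in $[-1/2,1/2]^J$. Its Fourier transform at $\eta$ is a product of factors of modulus at most 1, and at least $\lfloor(c_1|\eta|/2)^{4/5}\rfloor$ of them have modulus at most $1/2$. This and Fourier inversion give

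$$|\phi^{ft}(\eta)|\le Ce^{-|\eta|^{3/4}},\qquad \sup|\partial^\alpha\phi|\le C^{|\alpha|+1}(\alpha!)^{4/3}. \tag{A.4}$$

### A.2. Proofs of Lemma 1 and Theorems 1 and 3

**Proof of Lemma 1.** Since $\operatorname{Leb}(\Gamma^r)\ge T^{-J/2}$ and $|\Phi_\nu(i\xi,i\eta)|\le2$, we may assume that $|\xi|\le T$ and $|\eta|\le T$. Multiply (A.1) by $e^{\lambda\cdot v}$ and integrate against $\nu$. This gives $\Phi_\nu=P\Psi+Q$, where

$$\Psi(z,\lambda)=\int e^{\lambda\cdot v}R(x,z,\lambda)\,\nu(dx,dv),\qquad Q(z,\lambda)=\sum_{k<D}Q_k(\lambda)z^k,$$

and $\Psi$ and the $Q_k$'s are entire.

*Step 1: $Q$ is small.* By (2.3), for every $\zeta\in\{-1,1\}^J$,

$$Q\{\zeta\cdot t,\lambda(t)\}=\mathcal M_\nu(\zeta_1t_1,\dots,\zeta_Jt_J).$$

These are $D$ linear equations for the $Q_k\{\lambda(t)\}$. Their determinant $\mathcal V(t)$ is the Vandermonde determinant of the numbers $\zeta\cdot t$. By Cramer's rule,

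$$|\mathcal V(t)Q_k\{\lambda(t)\}|\le CT^{D^2}e^{-T}\qquad\text{for }|t|\le T.$$

Let $t^*=(2^{-1},\dots,2^{-J})$. The numbers $\zeta\cdot t^*$ are distinct, so the polynomial $w\mapsto\mathcal V(t+wt^*)$ has leading coefficient $\mathcal V(t^*)\ne0$. Applying (A.3) with its roots and $F(w)=Q_k\{\lambda(t+wt^*)\}$, we find that $|Q_k\{\lambda(t)\}|\le CT^{D^2}e^{-T}$ for $|t|\le T-1$.

If $y\in\mathbb R^J$ and $|y|\le T^2/8$, then $iy=\lambda(t)$ for some $t$ with $|t|\le T/2$. Thus, for $T_0$ large enough,

$$|Q(z,iy)|\le e^{-T/2}\qquad\text{for }|z|\le T+1,\quad |y|\le T^2/8. \tag{A.5}$$

*Step 2: $\Psi$ has a square integrable bound.* For $y\in\mathbb R^J$, choose $t$ with $\lambda(t)=iy$ and put $\omega(y)=\prod_\zeta(1+|\zeta\cdot t|)$. This does not depend on the choice of $t$.

If $|y|\le T^2/8$, then $|P(z,iy)\Psi(z,iy)|\le2e+1$ on the circle $|z-i\xi|=1$. Apply (A.3), and use the inequality $1+|w|\le2(1+|\xi|)\max(1,|w-i\xi|)$. We get

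$$|\Psi(i\xi,iy)|\le C(1+|\xi|)^D/\omega(y)\qquad\text{for }|y|\le T^2/8. \tag{A.6}$$

We claim that $1/\omega\in L_2(\mathbb R^J)$. Pair the sign vectors that differ only in a fixed coordinate $j$ for which $|t_j|=|t|$. In each pair, at least one vector satisfies $|\zeta\cdot t|\ge|t|\ge|y|^{1/2}$. Therefore $\omega(y)^{-2}\le(1+|y|)^{-D/2}$. This is integrable for $J\ge3$, since then $D/2>J$.

For $J=2$, we use $|t_1^2-t_2^2|=2|y_1-y_2|$ to obtain

$$\omega(y)=\{(1+|t_1+t_2|)(1+|t_1-t_2|)\}^2\ge(1+|y_1|^{1/2}+|y_1-y_2|)^2.$$

Integrating $\omega^{-2}$ over $y_2$ gives at most $C(1+|y_1|^{1/2})^{-3}$, which is integrable in $y_1$. This proves the claim.

*Step 3: localisation.* Let $\theta$ be the convolution of the indicator of $\Gamma^r$ with $r^{-J}\phi(\cdot/r)$. Then $\theta=1$ near $\Gamma$ and $\int\theta^2\le\operatorname{Leb}(\Gamma^r)$. Write $\theta(v)=\int e^{iy\cdot v}\check\theta(y)\,dy$. By (A.4),

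$$|\check\theta(y)|\le C\exp\{-(r|y|)^{3/4}\}.$$

For $v\in\Gamma$ and every $\alpha$,

$$\int(i\eta+iy)^\alpha e^{iy\cdot v}\check\theta(y)\,dy=(i\eta+\partial_v)^\alpha\theta(v)=(i\eta)^\alpha.$$

By (A.2), the series for $R$ can be integrated term by term against $\check\theta$. It follows that

$$\Psi(i\xi,i\eta)=\int\Psi(i\xi,i\eta+iy)\,\check\theta(y)\,dy. \tag{A.7}$$

On the region $|y|\le T^2/16$, we have $|\eta+y|\le T^2/8$ once $T\ge16$. By (A.6), the Cauchy–Schwarz inequality and Plancherel's identity, this region contributes at most $C(1+|\xi|)^D\operatorname{Leb}(\Gamma^r)^{1/2}$ to (A.7).

On the remaining region, $|\xi|\le4|y|^{1/2}$, $|\eta|\le|y|$ and $r\ge|y|^{-1/4}/2$. By (A.2), the integrand there is at most

$$C\exp(C|y|^{1/2}-|y|^{9/16}/2).$$

Since $9/16>1/2$, this region contributes $O(e^{-T})$.

Finally, $|P(i\xi,i\eta)|\le C(1+|\xi|+|\eta|)^D$. The lemma follows from $\Phi_\nu=P\Psi+Q$, (A.5) and the bound $e^{-T/2}\le C\operatorname{Leb}(\Gamma^r)^{1/2}$. □

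**Proof of Theorem 1.** (a). The entire function $\mathcal M_\nu$ vanishes on $\mathbb R^J$, and hence on $\mathbb C^J$. After multiplying $\nu$ by a constant, Lemma 1 applies for all large $T$. Since $\Gamma$ is compact, $\operatorname{Leb}(\Gamma^r)\to\operatorname{Leb}(\Gamma)=0$ as $r\to0$. Thus the Fourier transform of $\nu$ vanishes, and $\nu=0$.

(b). By (3.2), $\Gamma=\Gamma_\sigma\cup\Gamma_{\tilde\sigma}$ is a compact null set. By part (a), the two distributions of $(X,V)$ coincide. Their first marginals give $f_X=\tilde f_X$ almost everywhere. The common distribution is carried by both graphs, so $\sigma(X)=\tilde\sigma(X)$ almost surely. Continuity extends this equality to the support of $X$. □

**Proof of Theorem 3.** Let $Z=\|\hat{\mathcal M}-\mathcal M_\mu\|_T$. Expand in powers of $t$, and use $(2T)^{|\alpha|}|W^\alpha|/\alpha!\le\exp(2T\sum_j|W_j|)$. This gives

$$\mathbb EZ\le n^{-1/2}\sum_\alpha\frac{T^{|\alpha|}}{\alpha!}(\mathbb EW^{2\alpha})^{1/2}\le2^Jn^{-1/2}\big(\mathbb Ee^{4T\sum_j|W_j|}\big)^{1/2}\le Cn^{-1/2}e^{2JT+4Jd^2T^2}.$$

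By the choice of $c_0$, the right hand side is $O(n^{-\kappa})$ for some $\kappa\in(0,1/2)$.

Let $\hat\mu$ be the distribution of $(X,V)$ under $(\hat f_X,\hat\sigma)$, and put $\nu=\hat\mu-\mu$. By (3.1), $\|\mathcal M_\nu\|_T\le2Z+1/n$. Markov's inequality shows that $\|\mathcal M_\nu\|_T\le e^{-T}$ outside an event of probability $O(n^{-\kappa/2})$, uniformly over $\Theta$. Outside that event, Lemma 1 and (3.2) give

$$|\Phi_\nu(i\xi,i\eta)|\le C\epsilon_n(1+|\xi|+|\eta|)^{2D},\qquad \epsilon_n=(\log n)^{-(\gamma_+-1)/8}. \tag{A.8}$$

The loss in the theorem equals $\int\psi\,d\nu$, where

$$\psi(x,v)=\hat f_X(x)-f_X(x)-\sum_{j=1}^J\{v_j-\hat\sigma_j^2(x)\}^2.$$

By the Sobolev inequalities on an interval, the members of $\mathcal F(c,m)$ are uniformly bounded and uniformly Hölder continuous with exponent $1/2$. Hence the loss is bounded, and the exceptional event is negligible.

Moreover, $\psi$ extends from $[-1,1]\times[0,d^2]^J$ to a function with a fixed compact support and a bounded Hölder norm of exponent $\gamma_0=\min(1/2,\gamma_1,\dots,\gamma_J)$. Convolving it with a smooth compactly supported density at scale $b\le1$ changes it by at most $Cb^{\gamma_0}$. Applying Fourier inversion and (A.8) to the convolution, we get

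$$\int\psi\,d\nu\le C\big(b^{\gamma_0}+\epsilon_nb^{-2D-J-1}\big).$$

Balancing the two terms proves the theorem with $\beta=\gamma_0(\gamma_+-1)/\{8(\gamma_0+2D+J+1)\}$. □

### A.3. Moving a measure without changing the data

For bounded, compactly supported functions $q(x,v)$ and $q'(x,v)$, write $q\sim q'$ if the signed measures with these densities have the same function $\mathcal M$. We consider functions that are measurable in $x$ and smooth in $v$. For $\rho\in(0,\infty)^J$, put

$$\bar q(v)=\sup_x|q(x,v)|,\qquad [q]_\rho=\sum_\alpha\frac{\rho^\alpha}{(\alpha!)^2}\sup_{x,v}|\partial_v^\alpha q(x,v)|.$$

Leibniz's rule and the bound $(\alpha+\alpha')!\le2^{|\alpha+\alpha'|}\alpha!\,\alpha'!$ give, respectively,

$$[qq']_\rho\le[q]_\rho[q']_\rho,\qquad [\partial_v^\alpha q]_\rho\le(\alpha!)^2\rho^{-\alpha}[q]_{4\rho}. \tag{A.9}$$

The next lemma concentrates a density on part of its $x$-interval, without enlarging its support in $v$.

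**Lemma 2.** *There is a constant $C_0\ge4$, depending only on $J$, with the following property. Cut an interval $I$ of length $\delta$ into $K\ge C_0$ equal blocks. Let $E$ consist of one subinterval from each block, occupying a fraction $\ell\in(0,1]$ of that block. Let $q$ vanish outside $I\times B$, with $B$ compact, and suppose that $[q]_{4\rho}<\infty$. If*

$$C_0(K/\ell)^D\delta^2/\min_j\rho_j\le\epsilon\le1,$$

*then there is a function $q'\sim q$ that vanishes outside $E\times B$ and satisfies*

$$[q']_\rho\le3\ell^{-1}[q]_{4\rho},\qquad \bar q'(v)\le\ell^{-1}\{(1+C_0/K)\bar q(v)+\epsilon[q]_{4\rho}\}.$$

**Proof.** We construct linear operators $A_\alpha$, from bounded functions on $I$ to bounded functions on $E$, such that

$$\int_I\varphi(x)e^{zx}\,dx=\frac1\ell\sum_\alpha\lambda^\alpha\int_E(A_\alpha\varphi)(y)e^{zy}\,dy\qquad\text{whenever }P(z,\lambda)=0. \tag{A.10}$$

Their operator norms, for the supremum norm, will satisfy

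$$\|A_0\|\le1+C/K,\qquad \|A_\alpha\|\le C(K/\ell)^D\frac{(C\delta^2)^{|\alpha|}}{(2|\alpha|)!}\quad(\alpha\ne0). \tag{A.11}$$

By translation and the homogeneity of $P$, it suffices to treat $I=[0,1]$.

Let $\tau:E\to I$ map each subinterval affinely onto its block. It sends the measure $\ell^{-1}dy$ to $dx$, and $|\tau(y)-y|\le1/K$. Put $A_0\varphi=\varphi\circ\tau+\pi_\varphi$, where $\pi_\varphi$ is the polynomial of degree less than $D$ that satisfies

$$\frac1\ell\int_Ey^k\pi_\varphi(y)\,dy=\frac1\ell\int_E\{\tau(y)^k-y^k\}\varphi\{\tau(y)\}\,dy,\qquad k=0,\dots,D-1.$$

The right hand sides have modulus at most $D\|\varphi\|_\infty/K$. The entries $\ell^{-1}\int_Ey^{k+k'}dy$ of the matrix of this system are within $2D/K$ of those of the invertible matrix $\{1/(k+k'+1)\}$. For large $K$, this gives $\|\pi_\varphi\|_\infty\le C\|\varphi\|_\infty/K$, and hence the first bound in (A.11).

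By construction, the signed measure

$$\nu_\varphi(dx)=\{\varphi(x)-\ell^{-1}1_E(x)A_0\varphi(x)\}\,dx$$

annihilates all polynomials of degree less than $D$. Its total variation is at most $C\|\varphi\|_\infty$.

Next, take a smooth density $\theta$ supported inside the first subinterval of $E$, with $|\theta^{(k)}|\le C(K/\ell)^{k+1}$ for $k<D$. Write $e^{zx}=\int\theta(y)e^{z(x-y)}e^{zy}dy$, apply (A.1) to $e^{z(x-y)}$, and remove the powers of $z$ by integration by parts. When $P(z,\lambda)=0$, this gives

$$e^{zx}=\sum_\alpha\lambda^\alpha\int_E\kappa_\alpha(x,y)e^{zy}\,dy,\qquad \kappa_\alpha(x,y)=\sum_{k<D}b_{k,\alpha}(-\partial_y)^k\Big\{\theta(y)\frac{(x-y)^{k+2|\alpha|}}{(k+2|\alpha|)!}\Big\}.$$

We have $|\kappa_\alpha|\le C^{|\alpha|+1}(K/\ell)^D/(2|\alpha|)!$. Moreover, $\kappa_0$ is a polynomial of degree less than $D$ in $x$, so $\nu_\varphi$ annihilates it. Integrating the last identity against $\nu_\varphi$ proves (A.10) and (A.11), with

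$$A_\alpha\varphi(y)=\ell\int\kappa_\alpha(x,y)\,\nu_\varphi(dx)\qquad(\alpha\ne0).$$

Now let the $A_\alpha$'s act on the variable $x$, and define

$$q'=\ell^{-1}\sum_\alpha A_\alpha(-\partial_v)^\alpha q$$

on $E\times\mathbb R^J$, with $q'=0$ elsewhere. The $A_\alpha$'s commute with $\partial_v$. By (A.9), (A.11) and $(\alpha!)^2\le(2|\alpha|)!$, for $C_0$ large enough we have

$$[\ell q'-A_0q]_\rho\le C(K/\ell)^D\sum_{\alpha\ne0}\Big(\frac{C\delta^2}{\min_j\rho_j}\Big)^{|\alpha|}[q]_{4\rho}\le\epsilon[q]_{4\rho}.$$

This proves both bounds in the lemma. The series converges uniformly, and all its terms vanish outside $E\times B$. After integration against $e^{\lambda\cdot v}$, the operator $(-\partial_v)^\alpha$ becomes multiplication by $\lambda^\alpha$. Hence (A.10) gives $q'\sim q$. □

### A.4. Proof of Theorem 2

We start from a signed density equivalent to zero, and use Lemma 2 repeatedly to concentrate it on the graph of a Peano-type curve.

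*Scales.* Since $\gamma_+<1$, there are positive integers $p_1,\dots,p_J$, with sum $p$, such that

$$p_j>\gamma_j(p+2),\qquad j=1,\dots,J. \tag{A.12}$$

For example, take $p_j=\lceil\gamma_jb\rceil$ with $b$ large. Fix an integer $K_0\ge C_0$, and let $K_k=2^kK_0$. Starting from $\rho_{0,j}=1$ and a small $\delta_0>0$, define

$$\rho_{k+1,j}=\frac{\rho_{k,j}}{K_k^{p_j}},\qquad L_k=\prod_{j=1}^J(2K_k^{p_j}+1),\qquad N_k=(K_k+3)L_k,\qquad \delta_{k+1}=\frac{\delta_k}{K_kN_k}.$$

Let $B_k=\prod_j[-\rho_{k,j},\rho_{k,j}]$ and $\Lambda_k=\prod_j\rho_{k,j}\mathbb Z$, and put

$$\epsilon_k=C_0(K_kN_k)^D\delta_k^2/\min_j\rho_{k+1,j}.$$

With remainder terms that do not depend on $\delta_0$, we have $\log_2N_k=(p+1)k+O(1)$ and

$$\begin{aligned}\log_2\rho_{k,j}&=-p_jk^2/2+O(k),\\ \log_2(\delta_k/\delta_0)&=-(p+2)k^2/2+O(k),\\ \log_2(\epsilon_k/\delta_0^2)&\le-(p+4)k^2/2+O(k).\end{aligned} \tag{A.13}$$

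We can therefore take $\delta_0$ so small that $\epsilon_k\le1$ for all $k$.

Let $\chi$ be the convolution of $\phi$ with the indicator of $[-1/2,1/2]^J$. It is a density supported in $[-1,1]^J$, and its integer translates sum to 1. By (A.4), $C_\chi=[\chi]_{4\rho_0}$ is finite.

*The objects at level $k$.* The interval $I^*=[0,2K_0\delta_0]$ is divided into cells of length $\delta_k$. Each cell $I$ receives a point $u_I\in\Lambda_k$ and a function $q_I$ that vanishes outside $I\times(u_I+B_k)$. The points of adjacent cells differ by an element of $B_k$. We write

$$q_k=\sum_Iq_I,\qquad S_k=\max_I[q_I]_{\rho_k},\qquad G_k=\max_I\int\bar q_I(v)\,dv.$$

At level 0, all points are 0. Let $I_1$ be the first cell, and let $q(x,v)=1_{I_1}(x)\chi(v)$. Apply Lemma 2 on $I^*$ with $K=K_0$ and $\rho=\rho_0$, taking $E$ to be the union of the even-numbered cells. This is allowed if $\delta_0$ is small enough. Put $q_0=q-q'$, and let the $q_I$'s be its restrictions to the cells. Then $S_0$ and $G_0$ are finite, and

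$$q_0\sim0,\qquad \int_{I_1}\int q_0\,dv\,dx=\delta_0. \tag{A.14}$$

Each step below replaces $q_I$ by an equivalent function on the same $x$-interval. Equivalent functions have the same integral, so (A.14) will hold for every $q_k$. In particular, $G_k>0$.

*From level $k$ to level $k+1$.* Fix a cell $I$. The set $\mathcal U=\Lambda_{k+1}\cap(u_I+B_k)$ has $L_k$ points. For $u\in\mathcal U$, let

$$\chi_u(v)=\chi\Big(\frac{v_1-u_1}{\rho_{k+1,1}},\dots,\frac{v_J-u_J}{\rho_{k+1,J}}\Big),\qquad w_u=\int\chi_u\bar q_I,\qquad n_u=1+\Big\lfloor\frac{K_kL_kw_u}{G_k}\Big\rfloor.$$

The $\chi_u$'s sum to 1 on $u_I+B_k$. Hence $\sum_uw_u\le G_k$ and $\sum_u(n_u-1)\le K_kL_k$.

For any prescribed endpoint in $\mathcal U$, there is a walk in $\mathcal U$ with $N_k$ terms that has the following properties. It starts at $u_I$, all its steps lie in $B_{k+1}$, and for every $u$ it contains a run of $n_u$ consecutive terms equal to $u$. To obtain it, traverse a spanning tree of the grid $\mathcal U$ and return to $u_I$, which takes fewer than $2L_k$ terms. Insert the runs, which adds at most $K_kL_k$ terms. Then go to the endpoint in at most $L_k$ steps, and stay there.

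Cut $I$ into $K_k$ blocks, and cut each block into $N_k$ new cells. In each block, assign the terms of such a walk to the new cells in order. In the last block of $I$, let the walk end at the point of the next level-$k$ cell, if there is one; that point belongs to $\mathcal U$. In all other cases, let it end at $u_I$. The adjacency condition then holds at level $k+1$.

Let $E_u$ be the union, over the blocks, of the cells in the run for $u$. The sets $E_u$ are disjoint, and $E_u$ occupies a fraction $\ell_u=n_u/N_k$ of each block. We have

$$\ell_u\ge1/N_k,\qquad w_u/\ell_u\le(1+3/K_k)G_k.$$

Since $4\rho_{k+1}\le\rho_k$, (A.9) gives $[\chi_uq_I]_{4\rho_{k+1}}\le C_\chi S_k$.

Apply Lemma 2 to $\chi_uq_I$, with $E=E_u$, $B=u+B_{k+1}$, $\rho=\rho_{k+1}$ and $\epsilon=\epsilon_k$. Give each new cell in $E_u$ the restriction of the resulting function. Give the zero function to the cells that belong to no $E_u$. The new functions inside $I$ then sum to a function equivalent to $q_I$, and Lemma 2 yields

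$$S_{k+1}\le3N_kC_\chi S_k,$$

$$G_{k+1}\le(1+3/K_k)(1+C_0/K_k)G_k+N_k\epsilon_kC_\chi S_k\operatorname{Leb}(B_{k+1}).$$

The first inequality gives $\log_2S_k\le(p+1)k^2/2+O(k)$. By (A.13), the last term of the second inequality is then at most $2^{-(p+3)k^2/2+O(k)}$, which is summable. Since $\sum_k1/K_k<\infty$, we conclude that

$$G=\sup_kG_k<\infty. \tag{A.15}$$

*The limiting curve.* Let $s_k(x)=u_I$ for $x$ in the level-$k$ cell $I$. Since $s_{k+1}(x)-s_k(x)\in B_k$, the $s_k$'s converge uniformly to a function $s$, and $s(x)-s_k(x)\in2B_k$.

If $|x-y|\le\delta_k$, then $x$ and $y$ lie in the same cell or in adjacent cells, so $s(x)-s(y)\in5B_k$. By (A.12) and (A.13), $\rho_{k,j}\delta_{k+1}^{-\gamma_j}$ is bounded in $k$. Hence the $j$th coordinate of $s$ is Hölder continuous with exponent $\gamma_j$.

*The limiting density.* Put $h_k(x)=\int q_k(x,v)\,dv$. By (A.15), $|h_k|\le G$, so a subsequence converges weak-$*$ in $L_\infty(I^*)$ to a function $h^*$. By (A.14), $\int_{I_1}h^*=\delta_0$. Thus $h^*$ is not almost everywhere zero.

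The function $q_k(x,\cdot)$ is supported in $s(x)+3B_k$ and has $L_1$ norm at most $G$. Since $q_k\sim0$, passing to the limit gives

$$\int h^*(x)\exp\{z(t)x+\lambda(t)\cdot s(x)\}\,dx=0\qquad\text{for all }t\in\mathbb R^J. \tag{A.16}$$

*Rescaling.* Extend $h^*$ by zero, and extend $s$ continuously by constants, outside $I^*$. For $\kappa>0$, put

$$\sigma^2(x)=(d^2/2,\dots,d^2/2)+\kappa^2s(x/\kappa),\qquad h(x)=h^*(x/\kappa)/G.$$

The Hölder constant of $\sigma_j^2$ is $O(\kappa^{2-\gamma_j})$. For small $\kappa$, therefore, $\sigma\in\mathcal H(\gamma,d)$, all $\sigma_j\ge d/2$, and $h$ is supported in $[-1,1]$. Applying (A.16) at $\kappa t$ gives

$$\int_{-1}^1h(x)\exp\{z(t)x+\lambda(t)\cdot\sigma^2(x)\}\,dx=0\qquad\text{for all }t\in\mathbb R^J.$$

At $t=0$ this says that $\int h=0$, so $f_X+\epsilon h$ is a density whenever $f_X\ge\epsilon$. For general $t$, it says that $(f_X,\sigma)$ and $(f_X+\epsilon h,\sigma)$ give the same moment generating function of $W$, and hence the same distribution. □
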